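# MINIMAX LEARNING OF CONDITIONAL GEODESIC TREATMENT EFFECTS: THE EXACT COST OF CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For outcomes on a Riemannian manifold, the conditional geodesic treatment effect is the tangent vector pointing from the control conditional Fréchet mean to the treated one. Suppose there are $p$ covariates, and the conditional scores, the conditional Hessians and the linearized contrast have Hölder orders $s_\mu$, $s_H$ and $s_\tau$. When its first-stage errors are negligible, the recent GO-learner converges at the nonparametric rate of smoothness $\min(s_\tau,2s_\mu)$. We sharpen its error expansion and determine the minimax rate. On every convex outcome domain that is not flat, this rate is $n^{-\bar s/(2\bar s+p)}$ up to constants, where

$$\bar s=\min\{s_\tau,\ s_\mu+t+2s_\mu t/p\},\qquad t=\min(s_\mu,s_H).$$

The covariate density may be unknown and discontinuous. A propensity of Hölder order $t$ suffices, and overlap alone suffices when $s_\mu\ge p/2$. The lower bound persists in a randomized trial whose linearized contrast is known to vanish, a problem that has the root-$n$ rate in flat geometry. For rougher propensities we obtain the exact rate when $s_H\le s_\mu$ and either the covariate density is known or $s_\mu\le1$.

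## 1 INTRODUCTION

A treatment effect can be much smoother than the two response surfaces that define it. For scalar outcomes this structure can be fully exploited: with enough control of confounding, the conditional average treatment effect (CATE) is estimable at the rate given by its own smoothness (Nie & Wager, 2021; Kennedy, 2023). For covariance matrices, directions and shapes, the corresponding target is

$$\tau(x)=\mathrm{Log}_{\mu_0(x)}\mu_1(x),\qquad \mu_a(x)=\operatorname*{arg\,min}_{m\in\mathcal M}\mathbb E\{d^2(Y(a),m)\mid X=x\}.\tag{1}$$

Anonymous (2026) develops the Geodesic Orthogonal learner (GO-learner) for (1). It updates both Fréchet means with orthogonal moments at a bandwidth $h$ and then takes the logarithm between the updated means. The main result of that paper, its Theorem 4, is an expansion with stochastic error $(nh^p)^{-1/2}$, contrast bias $h^{s_\tau}$, and a second-order endpoint term $h^{2s_\mu}$. The last term limits the usable smoothness to $2s_\mu$, even with perfect first stages. No lower bound is given, which leaves the following question.

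> *How much of the smoothness of a geodesic treatment contrast can any estimator use?*

We answer it with a **fixed-anchor learner (FA-learner)**. The two means and their Hessians are estimated at their own small bandwidths and are never moved again. The large bandwidth is applied only to a linear correction of the effect. The term $h^{2s_\mu}$ is then replaced by products of an anchor error and a localization bias, and we show that these products are unavoidable.

Our **contributions** are as follows. (i) We prove the joint expansion without the term $h^{2s_\mu}$, for an estimator that uses the same inputs as GO-learner. Its remainder bound is never of larger order (Theorem 3). (ii) We determine the minimax rate on every curved convex domain, with all first stages estimated and no logarithmic loss (Theorem 5). When $s_H\ge s_\mu$, the limit $2s_\mu$ rises to exactly $2s_\mu+2s_\mu^2/p$. (iii) We find a further exact exponent at which curvature and confounding interact (Theorem 6), and we extend pointwise inference to all bandwidths below the new optimum (Corollary 7).

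## 2 RELATED WORK

**Fréchet regression and manifold inference.** Petersen & Müller (2019) and Schötz (2022) study local regression for a single conditional Fréchet mean, and Miyazaki & Im (2026) give bias-corrected inference for it. Pennec (2019) quantifies the effect of curvature on empirical means. Chang & Hu (2026) exhibit curvature effects on leading minimax constants for functional data. In our problem curvature changes the exponent.

**Causal inference with non-Euclidean outcomes.** Kurisu et al. (2024) introduce geodesic average effects. The closest work is Anonymous (2026), from which we take the smoothness model, the loss, the orthogonal moments and the contrast differential. Our pseudo-outcome $U_i$ also appears there, as a tool for tuning and covariance estimation. Zhou (2026) proposes geodesic causal forests with second-order nuisance error. That work aligns effects at a fixed reference point and bounds the error through the variation of the aligned effect, which is a different smoothness model.

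**Minimax estimation of heterogeneous treatment effects.** Euclidean rates are due to Gao & Han (2020), Kennedy (2023), Kennedy et al. (2024) and Hou & Li (2026). Our handling of confounding follows this literature. We use second-order projections (Robins et al., 2008), local contrasts that annihilate polynomials (Dobriban et al., 2026; Hou & Li, 2026), localized mixtures (Kennedy et al., 2024), and a splitting of the design into small clusters (Shen et al., 2020). Nonstandard pointwise exponents also arise for composite functions (Juditsky et al., 2009). What is new here is the geometric rate and the two-scale construction that proves it optimal.

## 3 PROBLEM SETUP

We observe $n$ independent copies of $(X,A,Y)\in[0,1]^p\times\{0,1\}\times\mathcal M$, where $\mathcal M$ is a known smooth complete Riemannian manifold of dimension $d_{\mathcal M}$. Fix $x_0\in(0,1)^p$ and write $m_a=\mu_a(x_0)$, $\tau=\tau(x_0)$ and $\mathcal N_h=\{x:\|x-x_0\|_\infty\le h\}$. Parallel transport along the joining geodesic is $\mathsf P_{m\to m'}$. The Hessian of $d^2(\cdot,y)/2$ at $m$ is $\mathcal H_m(y)=-\nabla_m\mathrm{Log}_my$. Set

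$$g_a(m,x)=\mathbb E(\mathrm{Log}_mY\mid A=a,X=x),\qquad b_a(x)=g_a(m_a,x),$$
$$H_a(x)=\mathbb E\{\mathcal H_{m_a}(Y)\mid A=a,X=x\},\qquad H_a=H_a(x_0).$$

**Assumption 1 (Causal identification).** We have $Y=Y(A)$ and $Y(a)\perp\!\!\!\perp A\mid X$. The propensity $e(x)=\mathbb P(A=1\mid X=x)$ takes values in $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. The covariate density $f$ lies between fixed constants $0<\underline f\le1\le\bar f$.

**Assumption 2 (Regular geometry).** The set $\mathcal K$ is a compact geodesically convex subset of a strongly convex open set. Outcomes lie in a compact set $\mathcal Y$, and $\mathrm{Log}$ is smooth near $\mathcal K\times(\mathcal K\cup\mathcal Y)$. The conditional risks in (1) are jointly continuous and have unique minimizers, which lie in $\operatorname{int}\mathcal K$. The spectrum of $H_a$ lies in $[\lambda,\Lambda]\subset(0,\infty)$.

In particular $b_a(x_0)=0$. Let $J_0,J_1$ be the partial differentials at $(m_0,m_1)$ of the map $(m_0',m_1')\mapsto\mathsf P_{m_0'\to m_0}\mathrm{Log}_{m_0'}m_1'$. The linearized contrast is

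$$\vartheta(x)=L_0b_0(x)+L_1b_1(x),\qquad L_a=J_aH_a^{-1}.\tag{2}$$

A function is Hölder of order $\beta>0$ with a given radius if that radius bounds its derivatives of orders $1,\dots,\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of its derivatives of order $\lceil\beta\rceil-1$. Order zero imposes no restriction.

**Assumption 3 (Smoothness).** The functions $b_a$, $\vartheta$, $H_a(\cdot)$ and $e$ are Hölder of orders $s_\mu>0$, $s_\tau\ge s_\mu$, $s_H>0$ and $s_e\ge0$, with a fixed positive radius.

The restriction $s_\tau\ge s_\mu$ loses nothing, by (2). With $s_e=0$, these are the model assumptions of Anonymous (2026). We state them on the whole cube for convenience, but our upper bounds use them only near $x_0$. Smoothness in $x$ is required only at the true means $m_a$.

Uniform risk bounds also need the means to be well separated from other candidates. We use a convexity condition of the kind under which that paper constructs its reference points.

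**Assumption 4 (Convex outcome domain).** We have $\mathcal Y=\mathcal K$, and $\lambda I\preceq\mathcal H_m(y)\preceq\Lambda I$ for all $m,y\in\mathcal K$.

Every closed ball in a Hadamard manifold qualifies, as does every sufficiently small ball in any manifold. We call $\mathcal K$ *curved* if the curvature tensor is nonzero at some interior point, and *flat* otherwise. Let $\mathcal P$ contain all laws satisfying Assumptions 1–4. The minimax risk is

$$\mathfrak R_n=\inf_{(\widehat m,\widehat\tau)}\ \sup_{P\in\mathcal P}\ \big\{\mathbb E_P\|\mathsf P_{\widehat m\to m_0}\widehat\tau-\tau\|^2\big\}^{1/2},$$

where $\widehat m\in\mathcal K$ and $\widehat\tau\in T_{\widehat m}\mathcal M$ may be randomized. Constants $C$ depend only on the fixed model parameters and $x_0$, and $n$ is taken large.

We abbreviate $h_\beta=n^{-1/(2\beta+p)}$, $\varepsilon_\beta=h_\beta^\beta$, and

$$s=s_\mu,\qquad t=\min(s_\mu,s_H),\qquad s_\star=s+t+\frac{2st}p,\qquad \bar s=\min(s_\tau,s_\star).$$

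Since $2s_\star+p=(2s+p)(2t+p)/p$,

$$\varepsilon_t\,h_{s_\star}^{\,s}=\varepsilon_s\,h_{s_\star}^{\,t}=\varepsilon_{s_\star}.\tag{3}$$

## 4 FIXED-ANCHOR ESTIMATION

### 4.1 Linearization at sample-split anchors

Split the sample into an auxiliary half and a final half. The auxiliary half supplies anchors $\widetilde m_a\in\mathcal K$ and self-adjoint operators $\widehat H_a$ on $T_{\widetilde m_a}\mathcal M$ with spectrum in $[\lambda/2,2\Lambda]$. Let $\widetilde J_a$ be the analogue of $J_a$ at the anchors, and put

$$\widetilde\tau=\mathrm{Log}_{\widetilde m_0}\widetilde m_1,\qquad \widetilde L_a=\widetilde J_a\widehat H_a^{-1},\qquad \theta(x)=\widetilde\tau+\sum_a\widetilde L_ag_a(\widetilde m_a,x).$$

For the analysis, define

$$z_a=\mathrm{Log}_{m_a}\widetilde m_a,\qquad r_a=\|z_a\|,\qquad E_a=\|\mathsf P_{\widetilde m_a\to m_a}\widehat H_a\mathsf P_{m_a\to\widetilde m_a}-H_a\|_{\rm op}.$$

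Also let $r=r_0+r_1$, $E=E_0+E_1$ and $\widehat L_a=\mathsf P_{\widetilde m_0\to m_0}\widetilde L_a\mathsf P_{m_a\to\widetilde m_a}$.

**Proposition 1 (Anchored contrast).** *Under Assumptions 1 and 2, $\|\widehat L_a-L_a\|_{\rm op}\le C(r+E_a)$ and*

$$\mathsf P_{\widetilde m_0\to m_0}\theta(x)=\tau+\vartheta(x)+\sum_a(\widehat L_a-L_a)b_a(x)-\sum_a\widehat L_a\{H_a(x)-H_a\}z_a+T(x),\tag{4}$$

*where $\sup_x\|T(x)\|\le C\sum_a(r_a^2+E_ar_a)$.*

Appendix A contains the proof. The rough functions $b_a$ and $H_a(\cdot)$ enter (4) only with small coefficients. It therefore suffices to estimate the vector $\theta(x_0)$.

### 4.2 Local weights and first stages

Let $\ell=\lceil s_\tau\rceil-1$, and let $\mathbf r(x)$ list the monomials of degree at most $\ell$ in $(x-x_0)/h$, starting with the constant. Weights $\omega_i$ are *regular at bandwidth $h$* if they vanish for $X_i\notin\mathcal N_h$ and

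$$\sum_i\omega_i\mathbf r(X_i)=\mathbf r(x_0),\quad \sum_i|\omega_i|\le C,\quad \max_i|\omega_i|\le\frac C{nh^p},\quad q_n^2:=\sum_i\omega_i^2\asymp\frac1{nh^p}.\tag{5}$$

This is Assumption 4 of Anonymous (2026). Box-kernel local-polynomial weights are regular with high probability (Lemma 8).

Our first stage uses the auxiliary units in arm $a$. Let $\omega_i^{(\beta)}$ be their box-kernel local-polynomial weights at bandwidth $h_\beta$. Let $m_a^\circ$ minimize, over $\mathcal K$, the sum of squared distances to their outcomes with $X_i\in\mathcal N_{h_s}$. Define

$$\widetilde m_a\in\operatorname*{arg\,min}_{m\in\mathcal K,\ d(m,m_a^\circ)\le1/\log n}\Big\|\sum_i\omega_i^{(s)}\mathrm{Log}_mY_i\Big\|,\qquad \widehat H_a=\operatorname{clip}\Big\{\sum_i\omega_i^{(t)}\mathcal H_{\widetilde m_a}(Y_i)\Big\}.\tag{6}$$

Here $\operatorname{clip}$ projects eigenvalues onto $[\lambda/2,2\Lambda]$. If a Gram matrix is singular, return a fixed point of $\mathcal K$ and the identity operator.

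**Proposition 2 (First-stage rates).** *Uniformly over $\mathcal P$, the estimators (6) satisfy $(\mathbb Er^4)^{1/4}\le C\varepsilon_s$ and $(\mathbb EE^4)^{1/4}\le C\varepsilon_t$.*

Appendix B contains the proof.

### 4.3 Two final stages

**Orthogonal version.** Write $e_1=e$ and $e_0=1-e$. Take auxiliary fits $\widehat e_a\in[\epsilon,1-\epsilon]$ of $e_a$ and uniformly bounded auxiliary fits $\widehat g_a$ of $g_a(\widetilde m_a,\cdot)$. On the final half, compute

$$\widehat\psi_{i,a}=\widehat g_a(X_i)+\frac{\mathbf 1(A_i=a)}{\widehat e_a(X_i)}\{\mathrm{Log}_{\widetilde m_a}Y_i-\widehat g_a(X_i)\},$$
$$U_i=\sum_a\widetilde L_a\widehat\psi_{i,a},\qquad \widehat\tau_{\rm orth}=\widetilde\tau+\sum_i\omega_iU_i.\tag{7}$$

This version changes only the last step of GO-learner.

**Differencing version.** This version fits neither $e$ nor $g_a$. The response

$$W_i=A_i\widetilde\tau+(2A_i-1)\widetilde L_{A_i}\mathrm{Log}_{\widetilde m_{A_i}}Y_i\in T_{\widetilde m_0}\mathcal M$$

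has Euclidean CATE $\theta$. Draw $N\sim\mathrm{Poisson}(n/4)$ and keep the first $N$ final observations, or all of them if there are fewer than $N$. Partition $\mathcal N_h$ into cubes $Q$ with side $k$ and centers $x_Q$. A cell is *usable* if it holds at least $j$ retained observations, and only its first $j$ are used. With $\ell'=\lceil\max(s,s_e)\rceil-1$, choose $j$ and a $j\times j$ matrix $M^Q$ in one of two ways.

- **(D1) Unknown density.** Take $j=1+\binom{\ell'+p}p$ and $M^Q=\mathbf c\mathbf c^\top$. The unit vector $\mathbf c$ depends only on the $j$ covariates and is orthogonal to the values at those covariates of every polynomial of degree at most $\ell'$.
- **(D2) Known density.** Take $j=2$, $M^Q_{11}=1$, $M^Q_{12}=-\Pi_Q(X_1,X_2)$, and a zero second row. Here $\Pi_Q$ is the kernel of the orthogonal projection onto polynomials of degree at most $\ell'$ under the law of $X$ given $X\in Q$.

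For each coordinate of $W$ in an orthonormal frame, solve for $\beta$ in

$$\sum_{Q\text{ usable}}\mathbf r(x_Q)\sum_{i,i'=1}^jA_iM^Q_{ii'}\{W_{i'}-A_{i'}\mathbf r(X_{i'})^\top\beta\}=0.\tag{8}$$

The estimate $\widehat\tau_{\rm diff}$ is the vector of intercepts, projected onto the ball of radius $\operatorname{diam}\mathcal K$. It is zero if the system is singular.

> **Algorithm 1: Minimax estimation at $x_0$**
>
> 1. Compute the anchors and Hessians (6) on the auxiliary half.
> 2. Put $h(\delta)=\min\{\delta^{1/s_\tau},(\delta/\varepsilon_t)^{1/s}\}$ and $k(\delta)=\min\{\delta^{1/(s+s_e)},n^{-1/p}\}$.
> 3. Find the solution $\delta_n$ of $n^2h(\delta)^pk(\delta)^p\delta^2=1$.
> 4. Solve (8) with $h=h(\delta_n)$ and with $k$ equal to $k(\delta_n)$, rounded down so that $2h/k$ is an integer.
> 5. Return $(\widetilde m_0,\widehat\tau_{\rm diff})$.

## 5 ERROR EXPANSION, MINIMAX RATES AND INFERENCE

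### 5.1 A joint expansion without the endpoint term

Let $\mathcal F_n$ be generated by the auxiliary data, any auxiliary randomization and the final covariates. Following Anonymous (2026), put

$$\xi_{i,a}=\mathsf P_{\widetilde m_a\to m_a}\{\widehat\psi_{i,a}-\mathbb E(\widehat\psi_{i,a}\mid\mathcal F_n)\},\qquad v_i=\sum_aL_a\xi_{i,a},\qquad B_n=\sum_i\omega_i\vartheta(X_i),$$

$$\mathcal R_n=\sum_a\{D_a+r_a^2+(E_a+\rho_a)r_a+E_a(q_n+h^s)\}.$$

Here $D_a=\|\widehat e_a-e_a\|_\infty\|\widehat g_a-g_a(\widetilde m_a,\cdot)\|_\infty$, with suprema over $\mathcal N_h$, and $\rho_a=\|\sum_i\omega_iH_a(X_i)-H_a\|_{\rm op}$.

**Theorem 3 (Joint expansion).** *Let Assumptions 1–3 hold, with arbitrary auxiliary fits as in Sections 4.1 and 4.3 and $\mathcal F_n$-measurable weights. On the event that the weights are regular,*

$$\mathsf P_{\widetilde m_0\to m_0}\widehat\tau_{\rm orth}-\tau=B_n+\sum_i\omega_iv_i+R_n,\qquad \{\mathbb E(\|R_n\|^2\mid\mathcal F_n)\}^{1/2}\le C\{\mathcal R_n+r(q_n+h^s)\}.$$

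*The conditional mean squared error is at most $C\{q_n^2+h^{2s_\tau}+r^2h^{2s}+\mathcal R_n^2\}$.*

Appendix C contains the proof. The corresponding remainder bound for GO-learner is $C\{\mathcal R_n+q_n^2+h^{2s}\}$. Since $r(q_n+h^s)\le r^2+q_n^2+h^{2s}$ and $r^2\le2\mathcal R_n$, ours is never of larger order. It vanishes when the first stages are exact.

### 5.2 The minimax rate

**Proposition 4 (Fully estimated risk).** *Suppose $h\to0$, $k/h\to0$ and $nk^p\le1$, and put $N_{\rm eff}=(h/k)^p(nk^p)^j$. With the first stages (6), the root mean squared error of $\widehat\tau_{\rm diff}$ is at most*

$$C\{N_{\rm eff}^{-1/2}+k^{s+s_e}+h^{s_\tau}+\varepsilon_th^s+\varepsilon_sh^t+\varepsilon_s\varepsilon_t\},\tag{9}$$

*uniformly over $\mathcal P$. The last three terms are absent if $\mathcal K$ is flat.*

By (3), the terms $\varepsilon_th^s$ and $\varepsilon_sh^t$ both reach the noise level $(nh^p)^{-1/2}$ at $h=h_{s_\star}$. Our main result shows that no estimator improves on this balance.

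**Theorem 5 (Minimax rate).** *Let $\mathcal K$ be curved and suppose*

$$s_\mu+s_e\ge\frac{p\bar s}{2\bar s+p}.\tag{10}$$

*Then*

$$\mathfrak R_n\asymp n^{-\bar s/(2\bar s+p)},\qquad \bar s=\min\Big\{s_\tau,\ s_\mu+t+\frac{2s_\mu t}p\Big\},$$

*and Algorithm 1 with (D1) attains this rate. The lower bound holds for any known admissible $f$, with $e\equiv1/2$, and for the scalar target $\|\tau\|=d(m_0,m_1)$. If $s_\tau\ge s_\star$, it holds even when $\vartheta\equiv0$ is known.*

Condition (10) is automatic if $s_e\ge t$, or if $s_\mu\ge p/2$. It can therefore fail only when the propensity is rougher than both the scores and the Hessians. The next theorem treats that case.

**Theorem 6 (Very rough propensities).** *Let $\mathcal K$ be curved, let $s_H\le s_\mu$, and suppose (10) fails. Put*

$$\gamma_{\rm E}=\frac{2}{2+p/s_\tau+p/(s+s_e)},\qquad \gamma_{\rm G}=\frac{2+pt/\{s(2t+p)\}}{2+p/s+p/(s+s_e)}.$$

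*In the submodel with any fixed, known admissible density $f$, the minimax risk is of order $n^{-\min(\gamma_{\rm E},\gamma_{\rm G})}$, and Algorithm 1 with (D2) attains it. If $s_\mu\le1$, then $\mathfrak R_n$ has the same order, and (D1) attains it without knowledge of $f$.*

The exponent $\gamma_{\rm E}$ is the Euclidean one of Kennedy et al. (2024), while $\gamma_{\rm G}$ arises only with curvature. Appendix D proves the upper bounds and Appendix E proves the lower bounds.

**Comparison with GO-learner.** If $s_H\ge s_\mu$ and $s_\tau>2s_\mu$, Theorem 5 improves the exponent in Corollary 5 of Anonymous (2026), even when the first-stage condition of that corollary is granted. If instead $s_\star<\min(s_\tau,2s_\mu)$, which requires very rough Hessians, our lower bound shows that no first stages can deliver the rate of that corollary uniformly over $\mathcal P$.

### 5.3 Covariance estimation and confidence sets

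We keep the covariance estimator of Anonymous (2026), now left at the anchor. With $\beta_i=\omega_i^2/q_n^2$ and $\overline U=\sum_i\beta_iU_i$, let

$$\widetilde\Sigma_n=\sum_i\beta_i(U_i-\overline U)^{\otimes2},\qquad \Sigma_n=\sum_i\beta_i\mathbb E(v_i^{\otimes2}\mid\mathcal F_n).$$

**Corollary 7 (Pointwise inference).** *Let Assumptions 1–4 hold, and use (6) and box-kernel local-polynomial weights with $h=o(h_{\bar s})$ and $nh^p\to\infty$. Suppose $D_0+D_1=o_p(q_n)$, and suppose $\lambda_{\min}(\Sigma_n)$ is bounded away from zero with probability tending to one. Then*

$$\big\{z\in T_{\widetilde m_0}\mathcal M:\ \langle\widehat\tau_{\rm orth}-z,\widetilde\Sigma_n^{-1}(\widehat\tau_{\rm orth}-z)\rangle\le q_n^2\chi^2_{d_{\mathcal M},1-\alpha}\big\}$$

*contains $\mathsf P_{m_0\to\widetilde m_0}\tau$ with probability tending to $1-\alpha$.*

Appendix C contains the proof. With a known propensity $D_a=0$, so the diameter of the set can come within any diverging factor of the minimax rate.

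## 6 EXAMPLES

Table 1 evaluates the exponents for $s_H=s_\mu$. The curved column applies, for instance, to small spherical caps and to balls of positive-definite matrices of size at least two under the affine-invariant metric. We report no simulations.

**Table 1: Exponent $\gamma$ in the error $n^{-\gamma}$.** The GO-learner column assumes that its first-stage errors are negligible. The flat column follows from Proposition 4.

| $p$ | $s_\mu$ | $s_\tau$ | $s_e$ | GO-learner bound | Minimax, curved | Attained, flat |
|---|---|---|---|---|---|---|
| 1 | 1 | 10 | 0 | 2/5 | **4/9** | 10/21 |
| 2 | 3/2 | 8 | 0 | 3/8 | **21/50** | 4/9 |
| 4 | 1 | 4 | 1 | 1/4 | **5/18** | 1/3 |
| 4 | 1 | 4 | 0 | 1/4 | **4/15** | 2/7 |

The first three rows fall under Theorem 5. The last falls under Theorem 6 and has exponent $\gamma_{\rm G}$.

## 7 CONCLUSION

Correcting the effect at fixed anchors removes the second-order endpoint bias from the joint expansion. Curvature still limits the usable contrast smoothness, and the limit is exactly $s_\mu+t+2s_\mu t/p$. The sign and size of the curvature affect only the constants, provided it is nonzero.

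**Limitations and future work.** The tuning uses the smoothness orders. When (10) fails, we do not determine the rate for $s_H>s_\mu$, or for an unknown density with $s_\mu>1$. In the latter case design roughness matters even for scalar outcomes (Hou & Li, 2026). Our lower bounds concern smoothness of the linearized contrast $\vartheta$, and other notions of a smooth geodesic effect may lead to other rates.

## REFERENCES

Anonymous. Orthogonal learning for conditional geodesic treatment effects. Submission to ICLR 2027, 2026.

X. Chang and Q. Hu. Manifold-valued functional data analysis: Estimation and minimax rates. arXiv:2612.00697, 2026.

E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 33, 2020.

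Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623, 2026.

A. B. Juditsky, O. V. Lepski, and A. B. Tsybakov. Nonparametric estimation of composite functions. *Annals of Statistics*, 37(3), 2009.

E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17(2), 2023.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52(2), 2024.

D. Kurisu, Y. Zhou, T. Otsu, and H.-G. Müller. Geodesic causal inference. arXiv:2406.19604, 2024.

R. Miyazaki and C. J. Im. Inference for conditional Fréchet means via Riemannian robust bias correction. arXiv:2611.01857, 2026.

X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 108(2), 2021.

X. Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418, 2019.

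A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics*, 47(2), 2019.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

C. Schötz. Nonparametric regression in nonstandard spaces. *Electronic Journal of Statistics*, 16(2), 2022.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48(6), 2020.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Zhou. Geodesic causal forests: Learning heterogeneous treatment effects for random objects. arXiv:2611.33350, 2026.

## A GEOMETRY AND THE ANCHORED CONTRAST

*Proof of Proposition 1.* Geodesics between points of $\mathcal K$ stay in $\mathcal K$, where all the derivatives used below are bounded. Taylor's theorem along these geodesics gives, uniformly in $m\in\mathcal K$ and $y\in\mathcal Y$,

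$$\mathsf P_{m\to m_a}\mathrm{Log}_my=\mathrm{Log}_{m_a}y-\mathcal H_{m_a}(y)\mathrm{Log}_{m_a}m+O\{d^2(m,m_a)\}.\tag{11}$$

It also gives $\mathsf P_{\widetilde m_0\to m_0}\widetilde\tau=\tau+\sum_aJ_az_a+O(r^2)$.

After transport, $\widetilde J_a$ differs from $J_a$ by $O(r)$. By the spectral bounds, the transported $\widehat H_a^{-1}$ differs from $H_a^{-1}$ by $O(E_a)$. This proves the bound on $\widehat L_a-L_a$.

Taking conditional expectations in (11) at $m=\widetilde m_a$ yields

$$\mathsf P_{\widetilde m_0\to m_0}\theta(x)=\tau+\sum_aJ_az_a+\sum_a\widehat L_a\{b_a(x)-H_a(x)z_a\}+O(r^2).$$

Since $J_a=L_aH_a$, this is (4) with $T=\sum_a(L_a-\widehat L_a)H_az_a+O(r^2)$. The bound on $T$ follows from $r^2\le2\sum_ar_a^2$. □

## B LOCAL WEIGHTS AND FIRST STAGES

**Lemma 8 (Regular weights).** *Box-kernel local-polynomial weights, computed from either half of the sample or from one arm of it, satisfy (5) outside an event of probability at most $C\exp(-nh^p/C)$.*

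*Proof.* The argument is standard; compare Lemma 9 of Anonymous (2026). Let $G=(nh^p)^{-1}\sum_i\mathbf r(X_i)\mathbf r(X_i)^\top$, summed over the selected units in $\mathcal N_h$. By overlap and the density bounds, $\mathbb EG$ lies between two positive multiples of the Gram matrix of the monomials on $[-1,1]^p$. Entrywise Bernstein inequalities give the same conclusion for $G$, with the stated failure probability.

On that event there are $O(nh^p)$ selected units. The weights $\omega_i=(nh^p)^{-1}\mathbf r(x_0)^\top G^{-1}\mathbf r(X_i)$ reproduce $\mathbf r$ and satisfy all the upper bounds in (5). The lower bound on $q_n^2$ follows from $\sum_i\omega_i=1$ and Cauchy–Schwarz. □

Regular weights reproduce Taylor polynomials. Hence every function $g$ that is Hölder of order $\beta\le s_\tau$ satisfies

$$\Big\|\sum_i\omega_ig(X_i)-g(x_0)\Big\|\le Ch^\beta.\tag{12}$$

*Proof of Proposition 2.* Both $r$ and $E$ are bounded, so we may discard events whose probability is smaller than every power of $n$. By Lemma 8, we may assume both sets of weights are regular. Condition on the auxiliary covariates and treatments.

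**Step 1: localization.** Strong convexity gives $d(m_a^\circ,m_a)\le2\|\bar g\|/\lambda$, where $\bar g$ is the local unweighted average of $\mathrm{Log}_{m_a}Y_i$. This average has order $nh_s^p$ terms and conditional mean $O(h_s^{\min(s,1)})$. By Hoeffding's inequality, we may assume $d(m_a^\circ,m_a)\le1/\log n$. By (12) and the same inequality, we may also assume

$$\Big\|\sum_i\omega_i^{(s)}\mathcal H_{m_a}(Y_i)-H_a\Big\|_{\rm op}\le\lambda/4.$$

**Step 2: the anchor.** Let $S(m)=\sum_i\omega_i^{(s)}\mathrm{Log}_mY_i$. The point $m_a$ is feasible in (6), and $r_a\le2/\log n$. Equation (11) and the bound on $\sum_i|\omega_i^{(s)}|$ give

$$\|S(m_a)\|\ge\|S(\widetilde m_a)\|\ge\tfrac34\lambda r_a-Cr_a^2-\|S(m_a)\|.$$

Thus $r_a\le4\|S(m_a)\|/\lambda$ for large $n$. The conditional mean of $S(m_a)$ is $O(h_s^s)$ by (12). Its centered part is a weighted sum of bounded independent vectors, with fourth moment $O\{(nh_s^p)^{-2}\}$. Therefore $\mathbb Er_a^4\le C\varepsilon_s^4$.

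**Step 3: the Hessian.** The transported operator $\mathcal H_m(y)$ is Lipschitz in $m$. Clipping is a Frobenius projection onto a convex set that contains $H_a$ after transport. Hence

$$E_a\le Cr_a+C\Big\|\sum_i\omega_i^{(t)}\mathcal H_{m_a}(Y_i)-H_a\Big\|_{\rm op}.$$

The same bias and moment bounds show that the last norm has fourth moment $O(\varepsilon_t^4)$. Since $\varepsilon_s\le\varepsilon_t$, the claim follows. □

## C THE JOINT EXPANSION AND POINTWISE INFERENCE

*Proof of Theorem 3.* Direct calculation gives

$$\mathbb E(\widehat\psi_{i,a}\mid\mathcal F_n)-g_a(\widetilde m_a,X_i)=\Big\{1-\frac{e_a(X_i)}{\widehat e_a(X_i)}\Big\}\{\widehat g_a(X_i)-g_a(\widetilde m_a,X_i)\},$$

which has norm at most $D_a/\epsilon$ when $X_i\in\mathcal N_h$. Since the weights sum to one,

$$\mathsf P_{\widetilde m_0\to m_0}\widehat\tau_{\rm orth}=\sum_i\omega_i\mathsf P_{\widetilde m_0\to m_0}\theta(X_i)+\sum_a\widehat L_a\sum_i\omega_i\xi_{i,a}+O(D_0+D_1).$$

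Substituting (4) identifies the remainder:

$$R_n=\sum_a(\widehat L_a-L_a)\sum_i\omega_i\{b_a(X_i)+\xi_{i,a}\}-\sum_a\widehat L_a\Big\{\sum_i\omega_iH_a(X_i)-H_a\Big\}z_a+\sum_i\omega_iT(X_i)+O(D_0+D_1).$$

By (12) and conditional independence, $\sum_i\omega_i\{b_a(X_i)+\xi_{i,a}\}$ has conditional $L^2$ norm at most $C(h^s+q_n)$. The first three terms are therefore bounded, in order, by constant multiples of

$$\sum_a(r+E_a)(h^s+q_n),\qquad \sum_a\rho_ar_a,\qquad \sum_a(r_a^2+E_ar_a).$$

This proves the remainder bound. The mean squared error bound follows because $\|B_n\|\le Ch^{s_\tau}$, the centered sum has second moment $O(q_n^2)$, and $r$ is bounded. □

*Proof of Corollary 7.* The weights are regular with probability tending to one, and then $\rho_a\le Ch^t$ by (12). Proposition 2 and Theorem 3 give

$$\|B_n\|+\|R_n\|=O_p(h^{s_\tau}+\varepsilon_th^s+\varepsilon_sh^t+\varepsilon_s\varepsilon_t)+o_p(q_n).$$

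By (3), $h\le h_{\bar s}\le h_{s_\star}$ and $h_s\le h_{s_\star}$, the first term is $O_p(\varepsilon_{\bar s})$. This is $o_p(q_n)$ because $h=o(h_{\bar s})$.

The $v_i$ are bounded, conditionally independent and centered, and $\max_i|\omega_i|/q_n\to0$. Lyapunov's theorem, applied conditionally, gives $q_n^{-1}\Sigma_n^{-1/2}\sum_i\omega_iv_i\Rightarrow N(0,I)$.

Uniformly over $X_i\in\mathcal N_h$,

$$\|\mathsf P_{\widetilde m_0\to m_0}U_i-v_i\|\le C(r+E+D_0+D_1+h^{\min(s,1)})=o_p(1).$$

Since $\sum_i\beta_i^2\to0$, Chebyshev's inequality gives $\sum_i\beta_iv_i=o_p(1)$ and $\sum_i\beta_iv_i^{\otimes2}-\Sigma_n=o_p(1)$. So the transported $\widetilde\Sigma_n$ differs from $\Sigma_n$ by $o_p(1)$. Transport is an isometry, and Slutsky's theorem completes the proof. □

## D MINIMAX UPPER BOUNDS

*Proof of Proposition 4.* The loss is bounded, and $N$ exceeds the size of the final half with exponentially small probability. We may therefore analyze an untruncated Poisson sample. Distinct cells are then independent, and each is usable with probability of order $(nk^p)^j$. Given that $Q$ is usable, its first $j$ observations are independent draws conditional on $X\in Q$.

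Condition on the auxiliary half. Transport all vectors to $T_{m_0}\mathcal M$ and consider one coordinate.

**Step 1: the cell matrices.** Let $|u|_Q$ be the uniform distance on $Q$ from a function $u$ to the polynomials of degree at most $\ell'$. Let $\mathbb E_Q$ denote expectation given that $Q$ is usable, and put

$$\mathcal B_Q(u,u')=\mathbb E_Q\sum_{i,i'}u(X_i)M^Q_{ii'}u'(X_{i'}).$$

In both constructions $M^Q$ is bounded, has a nonnegative diagonal with trace one, and satisfies

$$\mathcal B_Q(u,u)\ge0,\qquad |\mathcal B_Q(u,u')|\le C|u|_Q|u'|_Q.\tag{13}$$

For (D1), this holds because $\mathbf c$ is a unit vector that annihilates polynomials. For (D2), $\mathcal B_Q(u,u')=\langle(I-\Pi_Q)u,(I-\Pi_Q)u'\rangle$. The kernel $\Pi_Q$ is bounded because the density bounds control the Gram matrix of the monomials rescaled to $Q$.

**Step 2: polynomial approximation.** In (4), drop $T$ and replace $\vartheta$, $b_a$ and $H_a(\cdot)$ by their Taylor polynomials at $x_0$ for the orders $s_\tau$, $s$ and $t$. The result is a polynomial $\mathbf r^\top\beta^*$ whose intercept is the given coordinate of $\tau$. On $\mathcal N_h$, the residual $\varrho=\theta-\mathbf r^\top\beta^*$ satisfies

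$$|\varrho|\le C\Delta,\qquad \Delta=h^{s_\tau}+(r+E)h^s+rh^t+r(r+E).$$

The variable $V=W-A\mathbf r(X)^\top\beta^*$ is bounded when $X\in\mathcal N_h$. Its conditional mean is

$$\mathbb E(V\mid X,A)=\theta_0(X)+A\varrho(X),\qquad \theta_0=-\widetilde L_0g_0(\widetilde m_0,\cdot).$$

By (11), $|\theta_0|_Q\le C(k^s+rk^t+r^2)\le C(k^s+\Delta)$. Also $|e|_Q\le Ck^{s_e}$, including when $s_e=0$.

**Step 3: the estimating equation.** After division by $N_{\rm eff}$, equation (8) reads $G(\beta-\beta^*)=\Xi$, where

$$G=\frac1{N_{\rm eff}}\sum_{Q\text{ usable}}\mathbf r(x_Q)\sum_{i,i'}A_iM^Q_{ii'}A_{i'}\mathbf r(X_{i'})^\top,\qquad \Xi=\frac1{N_{\rm eff}}\sum_{Q\text{ usable}}\mathbf r(x_Q)\sum_{i,i'}A_iM^Q_{ii'}V_{i'}.$$

The cell contributions are bounded and independent, so all entries of $G$ and $\Xi$ have variance $O(1/N_{\rm eff})$. Conditioning on the covariates gives

$$\mathbb E_Q\sum_{i,i'}A_iM^Q_{ii'}V_{i'}=\mathbb E_Q\sum_iM^Q_{ii}\{e(1-e)\varrho\}(X_i)+\mathcal B_Q(e,\theta_0+e\varrho).$$

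By (13), $\|\mathbb E\Xi\|\le C(k^{s+s_e}+\Delta)$. The same calculation gives $\mathbb E_Q\sum_{i,i'}A_iM^Q_{ii'}A_{i'}\ge\epsilon(1-\epsilon)$.

Replacing $\mathbf r(X_{i'})$ by $\mathbf r(x_Q)$ changes $\mathbb EG$ by $O(k/h)$. The resulting symmetric matrix dominates a positive multiple of $(k/h)^p\sum_Q\mathbf r(x_Q)\mathbf r(x_Q)^\top$, which is a Riemann sum with a positive-definite limit. Thus the least singular value of $\mathbb EG$ is bounded away from zero. By Chebyshev's inequality, so is that of $G$, outside an event of probability $O(1/N_{\rm eff})$.

**Step 4: the risk.** The final projection cannot increase the error, and it bounds the loss on the exceptional event. The conditional mean squared error is therefore at most $C\{N_{\rm eff}^{-1}+k^{2(s+s_e)}+\Delta^2\}$. Proposition 2 and Cauchy–Schwarz bound $\mathbb E\Delta^2$ and give (9).

A flat $\mathcal K$ is isometric to a convex Euclidean set. In that case $\widehat H_a=H_a(x)=I$, $\widehat L_a=L_a$, and the Taylor expansions of Appendix A are exact. Step 2 then holds with $\Delta=h^{s_\tau}$. □

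**Lemma 9 (Tuning).** *Write $\delta=\delta_n$, $h=h(\delta)$ and $k=k(\delta)$.*

1. *If (10) holds, then $\delta=\varepsilon_{\bar s}$ and $k=n^{-1/p}$.*
2. *Otherwise, $\delta=n^{-\min(\gamma_{\rm E},\gamma_{\rm G})}$, $k^{s+s_e}=\delta$, $nk^p\to0$, $s_e<t$, $\delta\le\varepsilon_s$, and $k\le h_s\le h$.*
3. *In both cases $\delta\ge\varepsilon_{s_\star}$, $h\to0$, $k/h\to0$, and each of the last five terms in (9) is at most $\delta$.*

*Proof.* By (3), the increasing function $\delta\mapsto nh(\delta)^p\delta^2$ equals one at $\max(\varepsilon_{s_\tau},\varepsilon_{s_\star})=\varepsilon_{\bar s}$. Condition (10) says exactly that $k(\varepsilon_{\bar s})=n^{-1/p}$. This proves part 1.

If (10) fails, monotonicity places $\delta$ strictly between $\varepsilon_{\bar s}$ and $n^{-(s+s_e)/p}$. Hence $k^{s+s_e}=\delta$, and solving for each branch of $h(\delta)$ gives the two exponents. All these quantities are powers of $n$, so $nk^p\to0$. Also $\delta\le n^{-s/p}\le\varepsilon_s$. Combining this with $nh^p\delta^2\ge1$ gives $h\ge h_s\ge n^{-1/p}\ge k$. Finally,

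$$s+s_e<\frac{ps_\star}{2s_\star+p}=\frac{p\{2st+p(s+t)\}}{(2s+p)(2t+p)}<s+t.$$

For part 3, we have shown $\delta\ge\varepsilon_{\bar s}\ge\varepsilon_{s_\star}$. Moreover $h\le\delta^{1/s_\tau}\to0$ and $(h/k)^p\ge n^2h^pk^p=\delta^{-2}\to\infty$. The terms $k^{s+s_e}$, $h^{s_\tau}$ and $\varepsilon_th^s$ are at most $\delta$ by definition. By (3) and $t\le s$,

$$\varepsilon_sh^t\le\varepsilon_{s_\star}(\delta/\varepsilon_{s_\star})^{t/s}\le\delta,\qquad \varepsilon_s\varepsilon_t=\varepsilon_th_s^s\le\varepsilon_{s_\star}\le\delta.\qquad\square$$

*Proof of the upper bounds in Theorems 5 and 6.* Under (10), $nk^p\asymp1$. In Theorem 6 we have $j=2$: this is the definition of (D2), and for (D1) the inequalities $s_e<s\le1$ give $\ell'=0$. In each case $N_{\rm eff}\asymp n^2h^pk^p\asymp\delta_n^{-2}$. Proposition 4 and Lemma 9 bound the risk by $C\delta_n$. □

## E MINIMAX LOWER BOUNDS

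The two hypotheses both contain a wide, tall bump that leaves $\vartheta$ unchanged. One of them also contains an undetectable narrow bump. On a curved domain, the narrow bump rotates the directions that leave $\vartheta$ unchanged. The wide bumps must then point in slightly different directions, and the targets differ by the product of the two heights.

### E.1 Finite outcome sets on a curved domain

Choose $o\in\operatorname{int}\mathcal K$ with a plane of nonzero sectional curvature. Choose $r_*>0$ so that $B(o,6r_*)\subset\operatorname{int}\mathcal K$ and the injectivity radius exceeds $2r_*$ on the open ball $B=B(o,r_*)$.

For a law supported in $B(o,3r_*)$, every point outside $B(o,6r_*)$ has larger Fréchet risk than $o$. By Assumption 4, such a law has a unique Fréchet mean, which is the only zero in $\mathcal K$ of its mean logarithm.

We use the standard Jacobi-field expansion (see Pennec, 2019), in which $R$ is the curvature tensor:

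$$\mathcal H_m(\mathrm{Exp}_mz)\xi=\xi-\tfrac13R(\xi,z)z+O(\|z\|^3\|\xi\|).\tag{14}$$

The unit point mass at $y$ is written $\mathbf 1_y$.

**Lemma 10 (Endpoints and signed measures).** *There are distinct points $m_0,m_1\in B$, joined by a geodesic $\Gamma:[0,1]\to\mathcal K$, and finite sets $S_a\subset B(o,3r_*)$ with the following properties. Each $S_a$ contains $m_a$ and is invariant under geodesic reflection in $m_a$. Moreover:*

1. *Some Jacobi field $Z$ along $\Gamma$ has $Z'(0)=0$ and $\langle Z'(1),Z(1)\rangle\ne0$.*
2. *Some signed measure $\chi$ on $S_1$ has mass zero and $\int\mathrm{Log}_{m_1}d\chi=0$, while $\mathsf K=\int\mathcal H_{m_1}d\chi$ satisfies $\mathsf K\dot\Gamma(1)\neq0$.*
3. *For $m$ near $m_a$ and $z\in T_m\mathcal M$, there is a signed measure $\nu_{a,m}[z]$ on $S_a$, linear in $z$ and smooth in $m$, such that*

$$\int d\nu_{a,m}[z]=0,\qquad \int\mathrm{Log}_m\,d\nu_{a,m}[z]=z,\qquad \int\mathcal H_m\,d\nu_{a,m}[z]=0.$$

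*Proof.* Let orthonormal vectors $z,\xi$ span the chosen plane at $o$. Along the geodesic with initial velocity $z$, take the Jacobi field with $Z(0)=\xi$ and $Z'(0)=0$. The function $\langle Z',Z\rangle$ vanishes at time zero, where its derivative is $-\langle R(\xi,z)z,\xi\rangle\ne0$. So a short initial segment satisfies property 1, and its terminal velocity lies in a plane of nonzero curvature. Both facts persist under small changes of the endpoints.

Let $\mathcal V_m$ be the space of functions on $B$ spanned by the constant and the matrix entries of $y\mapsto\mathcal H_m(y)$, in a smooth orthonormal frame. Its dimension is bounded and lower semicontinuous in $m$. The dimension is therefore constant near any point where it attains its maximum over an open set. Move $m_0$ and $m_1$ slightly to such points.

Select a basis of $\mathcal V_{m_a}$ from the listed generators. The same generators form a basis of $\mathcal V_m$ for nearby $m$. By (14), every function in $\mathcal V_m$ has zero differential at $y=m$, whereas the coordinates of $\mathrm{Log}_my$ have independent differentials there. The basis and these coordinates are thus jointly linearly independent. Hence there are finitely many points of $B$ at which their square evaluation matrix is invertible, for $m=m_a$ and so for nearby $m$. Inverting this matrix gives property 3.

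For property 2, take $\chi=\mathbf 1_{\mathrm{Exp}_{m_1}z'}+\mathbf 1_{\mathrm{Exp}_{m_1}(-z')}-2\cdot\mathbf 1_{m_1}$, where $z'$ and $\dot\Gamma(1)$ span a plane of nonzero curvature. By (14),

$$\langle\mathsf K\dot\Gamma(1),\dot\Gamma(1)\rangle=-\tfrac23\langle R(\dot\Gamma(1),z')z',\dot\Gamma(1)\rangle+O(\|z'\|^3),$$

which is nonzero once $z'$ is scaled to be small. Let $S_a$ consist of $m_a$, the points used for arm $a$, and their reflections. □

### E.2 A nonvanishing second derivative

Let $\pi=(\pi_0,\pi_1)$ range over pairs of strictly positive probability vectors on $S_0$ and $S_1$. By the implicit function theorem, the associated quantities $m_a(\pi)$, $H_a(\pi)$, $J_a(\pi)$, $L_a(\pi)$ and $\tau(\pi)$ are smooth in $\pi$. The operator $J_0=-\mathcal H_{m_0}(m_1)$ is invertible by Assumption 4. The operator $J_1$ is invertible because it is the differential of a logarithm map.

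A *direction* $w=(w_0,w_1)$ is a pair of signed measures of mass zero. Define

$$\Theta_\pi[w]=\sum_aL_a(\pi)\int\mathrm{Log}_{m_a(\pi)}dw_a,\qquad F(\pi)=\tfrac12\|\tau(\pi)\|^2.$$

Differentiating the mean equations gives

$$DF(\pi)[w]=\langle\tau(\pi),\Theta_\pi[w]\rangle.\tag{15}$$

Call $w$ *null at $\pi$* if $\Theta_\pi[w]=0$. Call it *neutral at $\pi$* if $\int\mathcal H_{m_a(\pi)}dw_a=0$ for both arms.

Suppose the conditional outcome laws are $\pi(x)$, with $\pi(x_0)=\pi$. Then $b_a(x)$ and $H_a(x)-H_a$ are the logarithm and Hessian moments of $\pi_a(x)-\pi_a$ at $m_a(\pi)$, and

$$\vartheta(x)=\Theta_\pi[\pi(x)-\pi].\tag{16}$$

**Lemma 11 (Curvature of the target).** *There are a pair $\pi^*$ with means $m_0,m_1$, a smooth field of directions $u(\pi)$ near $\pi^*$, and a direction $v$, such that $u(\pi)$ is null and neutral at $\pi$, $v$ is null at $\pi^*$, and*

$$D^2F(\pi^*)[u(\pi^*),v]\ne0.$$

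*They can be chosen to satisfy either of the following: (a) both logarithm moments of $v$ at $\pi^*$ vanish; or (b) $v$ is neutral at $\pi^*$.*

*Proof.* Let $\pi_a^*=(1-\kappa)\mathbf 1_{m_a}+\kappa\,\mathrm{Unif}(S_a)$. Its mean is $m_a$ by symmetry, and $H_a=I+O(\kappa)$.

Given $\xi_1\in T_{m_1}\mathcal M$, extend it to a smooth vector field, and let $\xi_1(\pi)$ be its value at $m_1(\pi)$. Set

$$\xi_0(\pi)=-J_0(\pi)^{-1}J_1(\pi)\xi_1(\pi),\qquad u_a(\pi)=\nu_{a,m_a(\pi)}[H_a(\pi)\xi_a(\pi)].$$

This field is null and neutral by construction. Write $u^*=u(\pi^*)$ and $\xi_0=\xi_0(\pi^*)$.

**Case (a).** Take $v=(0,\chi)$ and $\xi_1=\mathsf K\dot\Gamma(1)$. Along $\pi^*+\eta v$ the means stay fixed, and the treated Hessian is $H_1+\eta\mathsf K$. By (15),

$$DF(\pi^*+\eta v)[u^*]=\big\langle\tau,\ J_0\xi_0+J_1(H_1+\eta\mathsf K)^{-1}H_1\xi_1\big\rangle.$$

The first variation formula gives $\langle\tau,J_1z\rangle=\langle\dot\Gamma(1),z\rangle$. The derivative at $\eta=0$ is therefore

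$$-\langle\dot\Gamma(1),H_1^{-1}\mathsf K\xi_1\rangle=-\|\mathsf K\dot\Gamma(1)\|^2+O(\kappa).$$

**Case (b).** Take $\xi_1=Z(1)$ and $v=u^*$. The covariant derivative of the initial velocity in a geodesic variation is $Z'(0)$. Hence $J_0Z(0)+J_1Z(1)=Z'(0)=0$, and so $\xi_0=Z(0)$.

Let $m_a(\eta)$ be the means under $\pi^*+\eta u^*$. They solve $\int\mathrm{Log}_{m_a(\eta)}d(\pi_a^*+\eta u_a^*)=0$. One covariant derivative at zero gives $\dot m_a=\xi_a$. A second gives, for the covariant acceleration $\ddot m_a$,

$$H_a\ddot m_a=\int\nabla^2_{\xi_a,\xi_a}\mathrm{Log}_{m_a}y\ d\pi_a^*(y)-2\Big(\int\mathcal H_{m_a}du_a^*\Big)\xi_a.$$

The last term vanishes by neutrality. The first integrand vanishes at $y=m_a$, because along a geodesic issuing from $y$ the field $\mathrm{Log}_\cdot\,y$ equals minus the elapsed time times the velocity. Thus $\ddot m_a=O(\kappa)$. The second variation formula now gives

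$$D^2F(\pi^*)[u^*,u^*]=\big[\langle Z',Z\rangle\big]_0^1+\langle\ddot m_1,\dot\Gamma(1)\rangle-\langle\ddot m_0,\dot\Gamma(0)\rangle=\langle Z'(1),Z(1)\rangle+O(\kappa).$$

In either case, fix $\kappa>0$ small enough that the result is nonzero. □

### E.3 The two-scale hypotheses

Use case (a) of Lemma 11 if $s_H\le s$, and case (b) otherwise. Let $\delta,h,k$ be as in Lemma 9. Fix a smooth function $\phi:\mathbb R^p\to[0,1]$ that equals one on $[-1/2,1/2]^p$ and is supported in $(-1,1)^p$. Write $\phi_h(x)=\phi\{(x-x_0)/h\}$. For $h\le1$, the function $h^\beta\phi_h$ is Hölder of order $\beta$ with a radius independent of $h$.

Below, $c$ is a small fixed constant, and $C$ does not depend on $c$.

**Lemma 12 (Separated conditional laws).** *For small $c$ and large $n$, there are conditional outcome laws $\pi^{(1)}(x)$ and $\pi^{(2)}(x)$ that converge uniformly to $\pi^*$ and satisfy the outcome conditions of Assumption 3 with half the allowed radius. They have $\pi^{(1)}(x_0)=\pi^*$ and*

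$$\pi^{(1)}-\pi^{(2)}=\eta v\phi_{h_t}+w\phi_h,\qquad 0\le\eta\le c\varepsilon_t,\qquad \|w\|\le Cc\delta,\tag{17}$$

$$|F\{\pi^{(1)}(x_0)\}-F\{\pi^{(2)}(x_0)\}|\ge c^2\delta/C.\tag{18}$$

*If $h=(\delta/\varepsilon_t)^{1/s}$, both have $\vartheta\equiv0$.*

*Proof.* **The geometric branch.** Suppose $h=(\delta/\varepsilon_t)^{1/s}$. Put $\alpha=ch^s$ and $\eta=c\varepsilon_t=ch_t^t$, so that $\alpha\eta=c^2\delta$. Since $\alpha\to0$, the map

$$\pi\mapsto\pi^*-\eta v+\alpha\{u(\pi)-u^*\}$$

is a contraction of the closed ball of radius $2\eta\|v\|$ about $\pi^*$. Let $\pi'$ be its fixed point and put $w=\alpha\{u^*-u(\pi')\}$. Then $\pi'=\pi^*-\eta v-w$ and $\|w\|\le C\alpha\eta$. Define

$$\pi^{(1)}=\pi^*-\eta v(1-\phi_{h_t})-\alpha u^*(1-\phi_h),\qquad \pi^{(2)}=\pi'-\alpha u(\pi')(1-\phi_h).$$

Subtraction gives (17), and the values at $x_0$ are $\pi^*$ and $\pi'$.

Each law varies only in directions that are null at its own value at $x_0$. By (16), both have $\vartheta\equiv0$. The wide bumps are neutral, and they contribute functions of order $s$ and radius $O(c)$ to $b_a$. In case (a), the narrow bump affects only $H_1(\cdot)$ and has order $t=s_H$. In case (b), it affects only the $b_a$ and has order $t=s$. Its radius is $O(c)$ in both cases, so the smoothness conditions hold for small $c$.

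It remains to prove (18). By (15), $DF(\pi)[u(\pi)]=0$ for all $\pi$ near $\pi^*$. Differentiating in the direction $v$ gives

$$DF(\pi^*)\big[Du(\pi^*)[v]\big]=-D^2F(\pi^*)[u^*,v].$$

Also $w=\alpha\eta\,Du(\pi^*)[v]+O\{\alpha\eta(\alpha+\eta)\}$. Expanding $F$ about $\pi^*-\eta v$, we obtain

$$F(\pi')=F(\pi^*-\eta v)+\alpha\eta\,D^2F(\pi^*)[u^*,v]+o(\alpha\eta).$$

In case (a) the means do not move along $v$, so $F(\pi^*-\eta v)=F(\pi^*)$. In case (b), nullity gives $F(\pi^*-\eta v)-F(\pi^*)=O(\eta^2)$. This is $o(\alpha\eta)$, because $t=s$ and

$$\eta/\alpha=\varepsilon_s^2/\delta\le\varepsilon_s^2/\varepsilon_{s_\star}=(h_s/h_{s_\star})^s\to0.$$

Lemma 11 now yields (18).

**The contrast branch.** Otherwise $h=\delta^{1/s_\tau}$. Take $\eta=0$ and

$$w=c\delta\,\big(0,\nu_{1,m_1}[H_1\dot\Gamma(1)]\big),\qquad \pi^{(1)}=\pi^*-w(1-\phi_h),\qquad \pi^{(2)}\equiv\pi^*-w.$$

The Hessian fields are constant. The functions $b_a$ and $\vartheta$ have order $s_\tau\ge s$ and radius $O(c)$. Since $DF(\pi^*)[w]=c\delta\|\dot\Gamma(1)\|^2$, inequality (18) follows. □

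We use Le Cam's inequality for mixtures (Tsybakov, 2009, Section 2.7.4). Suppose a scalar target is constant on each of two families of laws, and the two values differ by $\Delta$. If some mixtures of their sample distributions are within total variation distance $1/2$, then every estimator has worst-case absolute error at least $\Delta/4$ in expectation.

Because transport is an isometry,

$$\|\mathsf P_{\widehat m\to m_0}\widehat\tau-\tau\|\ge\big|\,\|\widehat\tau\|-\|\tau\|\,\big|.$$

A lower bound for $\|\tau\|$ therefore applies to our loss, whatever base point the estimator reports. Since $\|\tau\|\le\operatorname{diam}\mathcal K$, inequality (18) separates the two values of $\|\tau\|$ by $c^2\delta/C$.

*Proof of the lower bound in Theorem 5.* Fix $f$, let $e\equiv1/2$, and use the outcome laws of Lemma 12. Draw $A$, $Y(0)$ and $Y(1)$ independently given $X$. Both resulting laws belong to $\mathcal P$. All atom probabilities are bounded away from zero. By (17), the Kullback–Leibler divergence between the two samples is at most

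$$Cn(\eta^2h_t^p+\|w\|^2h^p)\le Cc^2(1+nh^p\delta^2)=2Cc^2.$$

For small $c$, Pinsker's inequality and Le Cam's inequality give a lower bound of order $\delta=\varepsilon_{\bar s}$. If $s_\tau\ge s_\star$, then $h=h_{s_\star}=(\delta/\varepsilon_t)^{1/s}$, so both laws have $\vartheta\equiv0$. □

### E.4 Hiding the wide bump by confounding

*Proof of the lower bound in Theorem 6.* Fix $f$. Part 2 of Lemma 9 applies, and we start from the laws of Lemma 12.

**Step 1: a random propensity.** Put $\varphi=\phi/\{\sum_{\iota\in\mathbb Z^p}\phi(\cdot-\iota)^2\}^{1/2}$. With independent uniform signs $\varsigma_\iota$, let

$$\zeta(x)=\sum_{\iota\in\mathbb Z^p}\varsigma_\iota\,\varphi(x/k-\iota).$$

This field is bounded, has $\mathbb E\zeta(x)=0$ and $\mathbb E\zeta(x)^2=1$, and has derivatives of order $l$ of size $O(k^{-l})$. Points more than $2k$ apart in maximum norm depend on disjoint sets of signs.

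Set $\alpha_e=c_ek^{s_e}$ and $e^\varsigma=(1+\alpha_e\zeta)/2$. Fix $c_e>0$ so small that $\alpha_e|\zeta|\le1/2$ and every $e^\varsigma$ is an admissible propensity.

**Step 2: the outcome laws.** Put $\phi^\circ=\phi_h-\phi_{h_s}$ and $\sigma_a=2a-1$. With all operators evaluated at $\pi^*$, define

$$\widetilde w_a=\tfrac12\sigma_a\,\nu_{a,m_a}\big[L_a^{-1}\Theta_{\pi^*}[w]\big],\qquad \bar\pi=\pi^{(1)}-w\phi^\circ,\qquad \pi_a^\varsigma=\bar\pi_a+\phi^\circ(\sigma_a-\zeta/\alpha_e)\widetilde w_a.$$

Both $\widetilde w$ and $(\sigma_a\widetilde w_a-w_a)_a$ are null at $\pi^*$, and both have norm $O(\|w\|)$. We have

$$\pi_a^\varsigma-\pi_a^{(1)}=\phi^\circ(\sigma_a\widetilde w_a-w_a)-\phi^\circ\zeta\,\widetilde w_a/\alpha_e.$$

This difference vanishes at $x_0$, so the target is unchanged. By (16), so is $\vartheta$.

The first term has height $O(c\delta)$, and $\delta\le h_s^s\le h^s$. The second has height $O(ck^s)$ and varies at scales no smaller than $k$. Both are therefore Hölder of order $s$ with radius $O(c)$. Since $s_H\le s$, every law $(f,e^\varsigma,\pi^\varsigma)$ belongs to $\mathcal P$ for small $c$. So does every law $(f,e^\varsigma,\pi^{(2)})$.

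Let $\mathbb M_1$, $\overline{\mathbb M}$ and $\mathbb M_2$ be the mixtures over $\varsigma$ of the sample distributions with propensity $e^\varsigma$ and outcome laws $\pi^\varsigma$, $\bar\pi$ and $\pi^{(2)}$, respectively. By (17), $\bar\pi-\pi^{(2)}=\eta v\phi_{h_t}+w\phi_{h_s}$. Convexity of the divergence and $\delta\le\varepsilon_s$ give

$$\mathrm{KL}(\overline{\mathbb M},\mathbb M_2)\le Cn(\eta^2h_t^p+\|w\|^2h_s^p)\le Cc^2.\tag{19}$$

**Step 3: single observations.** Given $X=x$ and the signs, the probability of $(A,Y)=(a,y)$ under $\bar\pi$ is

$$\mathsf p=\tfrac12(1+\sigma_a\alpha_e\zeta)\,\bar\pi_a(y).$$

Under $\pi^\varsigma$ it is $\mathsf p+\mathsf d$, where

$$\mathsf d=\tfrac12\phi^\circ\,\widetilde w_a(y)\{\sigma_a(1-\zeta^2)+(\alpha_e-\alpha_e^{-1})\zeta\}.$$

Taking expectations over the signs,

$$\mathbb E\,\mathsf d=0,\qquad |\mathsf d|\le C\|w\|/\alpha_e,\qquad |\mathsf p-\mathbb E\,\mathsf p|\le C\alpha_e.\tag{20}$$

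Moreover $\|w\|\le\alpha_e^2$ for large $n$, because $\delta=k^{s+s_e}$ and $s_e<s$.

**Step 4: clusters.** Condition on all covariates, and join two of them when their distance in maximum norm is at most $2k$. Under both $\mathbb M_1$ and $\overline{\mathbb M}$, different connected components are independent. The two conditional laws agree on singletons by (20). They also agree on components that do not meet $\mathcal N_h$, where $\mathsf d=0$.

For a component of size $l\ge2$, expand

$$\mathbb E\prod_i(\mathsf p_i+\mathsf d_i)-\mathbb E\prod_i\mathsf p_i.$$

A term containing exactly one factor $\mathsf d_i$ equals $\mathbb E\{\mathsf d_i(\prod_{i'\ne i}\mathsf p_{i'}-\prod_{i'\ne i}\mathbb E\,\mathsf p_{i'})\}$, which is $O(l\|w\|)$ by (20). A term containing at least two such factors is at most $C^l\|w\|^2/\alpha_e^2\le C^l\|w\|$ in absolute value. The difference is thus at most $C^l\|w\|$.

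The component has at most $C^l$ configurations of treatments and outcomes, each with probability at least $C^{-l}$ under $\overline{\mathbb M}$. Its chi-squared divergence, and hence its Kullback–Leibler divergence, is at most $C^l\|w\|^2$.

A component that meets $\mathcal N_h$ has a spanning tree rooted in $\mathcal N_h$. By Cayley's formula, the expected number of such components of size $l$ is at most

$$\binom nl\,l^{\,l-1}\,\bar f(2h)^p\{\bar f(4k)^p\}^{l-1}\le C^lnh^p(nk^p)^{l-1}.$$

The covariates have the same law under both mixtures, and $nk^p\to0$. Therefore

$$\mathrm{KL}(\mathbb M_1,\overline{\mathbb M})\le\|w\|^2nh^p\sum_{l\ge2}C^l(nk^p)^{l-1}\le Cc^2n^2h^pk^p\delta^2=Cc^2.\tag{21}$$

For small $c$, inequalities (19) and (21), Pinsker's inequality and the triangle inequality put $\mathbb M_1$ and $\mathbb M_2$ within total variation distance $1/2$. The target is constant on each family, and (18) separates its two values. Le Cam's inequality gives a lower bound of order $\delta=n^{-\min(\gamma_{\rm E},\gamma_{\rm G})}$. It holds for each fixed $f$, and hence also for $\mathfrak R_n$. □
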